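# Adaptive Sampling for Group and Overall Estimates: A Cube-Root Price for Empirical Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of adaptively allocating $N$ binary samples so as to estimate the prevalence in each of $K$ groups, as well as the overall prevalence, is considered. Each group is estimated by its empirical mean, and the overall estimate is the weighted average of these means. It is shown that the two goals conflict, even when the overall requirement costs an oracle nothing. The oracle is charged for an average variance of at least $\gamma\le 1/20$, and $M=N\gamma/K$. Suppose that the groups are equally large, the overall error tolerance is $2/K$ times that of a group, and $K$ and $M$ exceed a universal constant. Then the best worst-case ratio to the oracle is
$$1+\Theta\big(\min\{(K/M)^{1/2},\,(K/M)^{1/3},\,1/\gamma\}\big).$$
The lower bound covers every sequential strategy, and two batches suffice to attain it. It follows from a tight trade-off between group accuracy and overall bias. In the cube-root regime with $M\to\infty$, the exact constant is found for strategies that guarantee each group a fixed fraction of its uniform share. Bayesian UCB is shown to have ratio $\Omega(K/\ln N)$ once $N/K$ exceeds a constant multiple of $\ln N$.

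## 1. Introduction

A seroprevalence survey usually reports a figure for each region or demographic group and a figure for the whole population. The group figures are uniformly accurate when each group is sampled in proportion to its variance. These variances are unknown, so the allocation has to be learned during the survey. Kartik, Sood, Mitra and Javidi (2020) proposed a Bayesian upper confidence bound (UCB) strategy for this purpose and bounded its regret for the group errors. In their last appendix they added a constraint on the overall estimate, in Problem (C2). They also gave a heuristic that followed the oracle closely on survey data, and left its analysis open.

When the overall tolerance is not too small, the added constraint looks harmless, because the oracle satisfies it without changing its allocation. An adaptive strategy is in a different position. Its empirical means are slightly biased, and at low prevalence the biases tend to have the same sign. Averaging over groups reduces the noise but leaves this bias in place. The question is whether a better sampling rule can remove the bias and keep the group accuracy.

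Our goal in this paper is to show that no rule can, and to determine the resulting loss. We work with empirical means, equal group tolerances, and an overall tolerance that the oracle meets with a factor of two to spare. Our contributions are as follows.

1. For $K$ equal groups and $\lambda$ in an explicit range, a strategy whose group errors are within a factor $1+\lambda$ of the oracle benchmark has worst-case overall bias of order at least $K/(\lambda N)$. This order is attained. For population weights $w_k$, the factor $K$ becomes $(\sum_k\sqrt{w_k})^2$ (Theorem 1).
2. We determine, up to universal constants, by how much the best ratio to the benchmark in Problem (C2) exceeds one. This requires enough groups and positives per group, and a balance condition for unequal weights. The ratio can grow like $K^{1/3}$, although either requirement alone can be met within a constant factor (Theorem 2).
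3. For equal groups, we find the exact constant in the cube-root regime among strategies that give every group a fixed fraction of $N/K$ samples (Theorem 3).
4. For equal groups and $N/K$ at least a multiple of $\ln N$, we show that Bayesian UCB can lose a factor of order $K/\ln N$, even where the optimal ratio tends to one (Proposition 1).

**Related Work.** The group-only problem was studied by Antos et al. (2010), Carpentier et al. (2011) and Shekhar et al. (2020), who obtained regret $\tilde O(N^{-3/2})$. Aznag et al. (2025, 2026) give sharper upper bounds and local minimax lower bounds. Their loss is the variance divided by the sample count, which does not register bias.

The overall-only problem is adaptive stratified sampling. Carpentier and Munos (2012) found the minimax rate for a similar proxy loss, and Carpentier et al. (2015) bounded the true error. The conflict studied here occurs in neither problem alone.

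That adaptive sampling biases empirical means is well known. See Francis (1984) for two-phase surveys, Bowden and Trippa (2017), Nie et al. (2018) and Shin et al. (2019) for formulas and signs, and arXiv:2612.43785 for a recent example with pooled means. We are not aware of an earlier lower bound on the overall bias of every strategy with a given group accuracy.

Several of our tools are classical. Computing bias by differentiating the likelihood appears in Coad and Woodroofe (1998). Lemma 3 is a weighted van Trees inequality in the manner of Gill and Levit (1995). Two-stage sampling goes back to Stein (1945), and square-root allocation is a familiar static compromise in surveys (Bankier, 1988).

**Notation.** Subscripts $j,k$ index groups, which we also call arms. We write $c(x)=x(1-x)$. The letter $A$ denotes a positive universal constant that may change between occurrences. Expectation under an instance $p$ is $\mathbb E_p$. When a prior has been specified, $\mathbb E$ also averages over it.

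## 2. Problem Formulation

There are $K\ge2$ arms. Arm $k$ yields independent Bernoulli samples with mean $p_k\in[0,1]$ and variance $c_k=c(p_k)$. It has a known weight $w_k>0$, with $\sum_k w_k=1$. Let $C=\sum_k c_k$.

A strategy $g$ chooses arms sequentially and may randomize. It takes at most $N$ samples in total and at least one from each arm. If arm $k$ ends with $T_k$ samples, of which $X_k$ are positive, then
$$\hat p_k=\frac{X_k}{T_k},\qquad \hat r=\sum_k w_k\hat p_k,\qquad r=\sum_k w_kp_k .$$
The losses are $\mathcal L_k=\mathbb E_p(\hat p_k-p_k)^2$ and $\mathcal L_0=\mathbb E_p(\hat r-r)^2$. For an overall tolerance $\theta$, the cost is
$$J(g,p)=\max\Big\{\max_{k\ge1}\mathcal L_k,\ \mathcal L_0/\theta\Big\}.$$
For a fixed allocation, this is the objective of Problem (C2) with unit group tolerances. Throughout the paper we assume
$$\theta\ge 2\sum_k w_k^2. \tag{1}$$

**The Oracle.** The oracle knows $p$ and uses the fixed, possibly fractional, allocation $T_k=Nc_k/C$. Its largest group error is $\varphi^*(p)=C/N$, which is the least possible for a fixed allocation. Its overall error is at most $\varphi^*\sum_k w_k^2\le\theta\varphi^*/2$. Thus $\varphi^*$ is also the oracle's value of $J$.

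Fix a variance level $\gamma\in(0,1/20]$ and define the benchmark
$$\varphi_\gamma(p)=\max\{C,K\gamma\}/N .$$
We measure a strategy by
$$\Lambda(g)=\sup_p\frac{J(g,p)}{\varphi_\gamma(p)},\qquad \Lambda_{\rm grp}(g)=\sup_p\frac{\max_{k\ge1}\mathcal L_k}{\varphi_\gamma(p)},\qquad B(g)=\sup_p|\mathbb E_p\hat r-r| .$$

**Remark 1.** Replacing $\varphi^*$ by $\varphi_\gamma$ makes the benchmark easier to match, and it removes a trivial obstruction. At $p=0$, some arm receives at most $2N/K$ samples with probability at least $1/2$. If that arm alone has prevalence $K/(4N)$, it shows no positive with probability at least $1/4$. Its error is then at least $K\varphi^*/16$.

**Remark 2.** Kartik et al. average the losses over a small ball around $p$. Our upper bounds hold pointwise. For a fixed strategy the losses are polynomials in $p$, so a strict lower bound at a point persists on all sufficiently small balls around it.

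## 3. Definitions and Framework

### 3.1 Problem Parameters

Let
$$n=\frac NK,\quad M=n\gamma,\quad W=\Big(\sum_k\sqrt{w_k}\Big)^2,\quad s_k=\sqrt{\frac{w_k}{W}},\quad s_*=\max_k s_k,\quad \kappa=\frac{W^2}{\theta K^2M}.$$
At low prevalence, $M$ is roughly the expected number of positives per group. We will use
$$\sum_k s_k=1,\qquad \sum_k \frac{w_k}{s_k}=W\le K,\qquad \frac{W^2}{\theta N^2}=\frac{\kappa\gamma}{n}.$$
For equal weights, $W=K$, $s_*=1/K$ and $\kappa=1/(\theta M)$.

### 3.2 Prior Belief

The lower bounds use a prior that spreads a small prevalence over many orders of magnitude. For $b\in(0,1/4]$ and $\iota\in(0,1]$, let
$$q_b(x)=\frac{2}{\iota b}\sin^2\frac{\pi(x-b)}{\iota b},\qquad b\le x\le(1+\iota)b .$$
We take $\iota=1$ unless stated otherwise. This density satisfies
$$\int|q_b'|=\frac4{\iota b},\qquad \int \frac{(q_b')^2}{q_b}=\frac{4\pi^2}{(\iota b)^2}.$$
For $\epsilon>0$, the prior $\Pi_{b,\epsilon}$ first draws $\beta\sim q_b$. It then draws $x\in[0,\beta]$ with distribution function
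$$H_\beta(x)=\left(\frac{x(1-\beta)}{\beta(1-x)}\right)^{\epsilon}.$$
The property we need is $c\,H_\beta'=\epsilon H_\beta$.

### 3.3 Variance Estimates and Allocation Profile

From a pilot of $m$ samples of arm $k$ with $Y_k$ positives, we form
$$u_k=\frac{(Y_k+1)(m-Y_k+1)}{(m+1)(m+2)},\qquad U=\sum_k u_k. \tag{2}$$
These estimates are converted into sample sizes through the profile
$$f(y)=\begin{cases}1-y/4,&0\le y\le2,\\ 1/y,&y\ge2.\end{cases}$$
Group accuracy requires $f(y)\le1/y$, while the bias is governed by the slope of $f$. The line $1-y/4$ is the flattest line from $(0,1)$ that stays below $1/y$.

## 4. Strategies and Performance Bounds

The strategy spends one part of the budget in proportion to $\sqrt{w_k}$. It uses the other part to top up the arms whose estimated variance is large. The universal constant $A_0\ge1$ is fixed in Appendix C.

> **Algorithm 1** (two batches, parameter $\lambda>0$)
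>
> 1. Set $m=\lceil n/\sqrt M\rceil$, $\tau=A_0m$, $N_1=N/(1+\lambda)$, $N_0=N-N_1-K(\tau+1)$ and $n_k=N_0s_k$.
> 2. Sample every arm $m$ times and compute (2).
> 3. Set $y_k=N_1u_k/(n_kU)$ and $t_k=\tau+n_k/f(y_k)$.
> 4. Independently for each $k$, choose $T_k\in\{\lfloor t_k\rfloor,\lceil t_k\rceil\}$ so that the conditional mean of $1/T_k$ is $1/t_k$.
> 5. Take $T_k-m$ further samples of arm $k$. Return the empirical means of all samples.

### 4.1 Performance Bounds

**Theorem 1 (group accuracy against overall bias).** *There is a universal constant $A$ with the following property. If $M\ge A$ and*
$$\frac{A}{\sqrt M}\le\lambda\le\frac{1}{A\,s_*\max\{1,K\gamma\}},$$
*then*
$$\frac{W}{A\lambda N}\ \le\ \inf\{B(g):\Lambda_{\rm grp}(g)\le1+\lambda\}\ \le\ \frac{9W}{\lambda N}.$$

For equal weights, the upper limit on $\lambda$ is $\min\{K,1/\gamma\}/A$. A limit of this order is necessary, since uniform sampling is unbiased and has $\Lambda_{\rm grp}\le2\min\{K,1/\gamma\}$.

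**Theorem 2 (optimal ratio).** *Let $\mu=\min\{\kappa^{1/2},\kappa^{1/3},1/\gamma\}$. There is a universal constant $A$ with the following property. Suppose that (1) holds, $M\ge A$, $\kappa M\ge A$ and $\mu\gamma Ks_*\le1$. Then*
$$1+\mu/A\ \le\ \inf_g\Lambda(g)\ \le\ 1+18\mu .$$
*The upper bound is attained by Algorithm 1 or by uniform sampling. The condition $\mu\gamma Ks_*\le1$ always holds for equal weights.*

The exponents have a simple origin. If the groups pay a factor $1+\lambda$, then the squared bias makes the overall estimate pay a factor of order $\kappa/\lambda^2$. The two balance when $\lambda^2(1+\lambda)\asymp\kappa$.

**Theorem 3 (exact constant).** *Fix $\alpha\in(0,1)$. Consider a sequence of problems with equal weights that satisfy (1), with $M\to\infty$, $\kappa\to\infty$ and $\gamma\kappa^{1/3}\to0$. Among strategies that always have $T_k\ge\alpha n$ for all $k$,*
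$$\inf_g\Lambda(g)=(1+o(1))\,(\kappa/16)^{1/3}.$$
*Algorithm 1 with $\lambda=(\kappa/16)^{1/3}$ attains this value.*

The lower bounds rest on three facts about a single arm. Fix a strategy, an arm, and the means of all other arms. Drop the arm's index, and write $\mathbb E_x$ when its mean is $x$. For a given $b$, define
$$\tilde T=\begin{cases}T,&X\ge1,\\ \max\{T,1/b\},&X=0,\end{cases}\qquad h(x)=\mathbb E_x[1/\tilde T],\qquad \bar h=\int h\,q_b .$$
The first lemma says that an arm is underestimated if it receives more samples at the top of the prior than on average.

**Lemma 1.** *For $\Pi=\Pi_{b,\epsilon}$, we have $\int c\,d\Pi\le\epsilon(1+\iota)b$ and*
$$\int\mathbb E_x[x-\hat p]\,d\Pi(x)\ \ge\ \epsilon\Big(\int h\,d\Pi-\bar h\Big).$$

The second says that group accuracy forces many samples at the top of the prior.

**Lemma 2.** *Suppose that $\mathbb E_x(\hat p-x)^2\le V$ on $[b,2b]$. For $\iota=1$, we have $\bar h\le250V/b$. If $T\ge t_0$ always, then for every $\iota$,*
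$$\bar h\le V\Big(\frac1{\sqrt{c(b)}}+\frac{2\pi}{\iota b\sqrt{t_0}}\Big)^2 .$$

The third says that an accurately estimated arm uses nearly its oracle share of the budget.

**Lemma 3.** *Suppose that $\mathbb E_x(\hat p-x)^2\le V(x)=v\,(c(x)+R)$ on $[b,2b]$, where $v>0$ and $R\ge0$. Then*
$$\int q_b\,\mathbb E_xT\ \ge\ \int q_b\,\frac{c}{V}-\frac{161}{b}.$$

*Proofs.* See Appendix A.

Combining these facts over all arms gives the main estimate.

**Lemma 4.** *There is a universal $a\in(0,1)$ with the following property. Suppose that $M\ge1/a$, $\lambda^2M\ge1$ and $\lambda s_*\max\{1,K\gamma\}\le a$. Then there is a product prior with $\mathbb E\varphi_\gamma\le6\gamma/n$ under which every strategy with $\Lambda_{\rm grp}\le1+\lambda$ satisfies*
$$\mathbb E[r-\hat r]\ge\frac{aW}{\lambda N}.$$

*Proof.* See Appendix B.

The upper bounds follow from a finite-sample analysis of Algorithm 1.

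**Lemma 5.** *Suppose that $N_0>0$, and put*
$$v_k=\min\Big\{\frac{c_k}{n_k},\frac{C+K/m}{N_1}\Big\},\qquad \bar B=\frac{W}{N_0}\min\Big\{1,\frac{N_1}{4N_0}\Big\}.$$
*Algorithm 1 uses at most $N$ samples, and for every $p$,*
$$\mathcal L_k\le v_k,\qquad |\mathbb E_p\hat r-r|\le\bar B,\qquad \mathcal L_0\le\sum_k w_k^2v_k+\bar B^2+\frac{AW}{N_0^2}.$$

*Proof.* See Appendix C.

The three theorems are derived from these lemmas in Appendices D and E.

## 5. Comparison with Bayesian UCB

Under (1), the overall constraint in the heuristic (C3) of Kartik et al. is implied by its group constraints. With batches of one sample, the heuristic therefore reduces to their Bayesian UCB strategy, which we now recall for binary outcomes.

The strategy has a parameter $\eta\in(0,1]$, set to $1/N$ in their experiments. Let
$$\delta_i=\frac{\eta N^{-5/2}}{2Ki(1+\ln N)}.$$
At time $i$, an arm with current counts $(X,T)$ is assigned the interval between the $\delta_i/2$ and $1-\delta_i/2$ quantiles of $\mathrm{Beta}(X+1,T-X+1)$. Its variance bound is the maximum of $c$ over the intersection of its intervals so far. The arm with the largest ratio of variance bound to sample count is sampled. We break ties by index, and use the bound $1/4$ if the intersection is empty.

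**Proposition 1.** *There is a universal constant $A$ such that, for equal weights and $n\ge A\ln(N/\eta)$, Bayesian UCB satisfies*
$$B\ge\frac1{A\sqrt{n\ln(N/\eta)}},\qquad \Lambda\ge\frac{1}{A\,\theta\ln(N/\eta)} .$$

*Proof.* See Appendix F.

Take $\theta=2/K$ and $\eta=1/N$. Bayesian UCB then has ratio $\Omega(K/\ln N)$. If $\gamma$ is fixed and $N=K^3$, this ratio diverges, while the optimal ratio is $1+\Theta(K^{-1/2})$. If instead $\gamma=K^{-1/2}$ and $M$ is a large constant, then every strategy has ratio $\Omega(K^{1/3})$. These statements are consistent with the theorem of Kartik et al., which concerns the group errors near a fixed instance.

**Remark 3.** The restriction to empirical means is essential. Suppose that we take the pilot of Algorithm 1, then take $\lceil(N-K(m+1))u_k/U\rceil$ new samples of arm $k$, and average only the new samples. These estimates are unbiased and uncorrelated. By (5) below, their errors are at most $(C+K/m)/(N-K(m+1))$, so their ratio is $1+O(M^{-1/2})$. Discarding the pilot can thus improve on every strategy that averages all its samples by a factor of order $K^{1/3}$.

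## 6. Conclusions and Future Work

For the joint estimation of group and overall prevalence by empirical means, a constraint that is slack for the oracle can be the main cost for an adaptive strategy. Under the conditions of Theorem 2, this cost is determined up to universal constants and is attained with at most two batches.

Two questions remain. The first is the exact constant in Theorem 3 when arms may be abandoned after very few samples. The second is whether posterior means under a Beta prior obey the same lower bound.

## Appendix A. Proofs of Lemmas 1–3

The probability of a complete history is $x^X(1-x)^{T-X}$ times a factor that does not depend on $x$, and there are finitely many histories. Put $S=X-xT=T(\hat p-x)$. For every function $\Psi$ of the history,
$$c(x)\,\frac{d}{dx}\mathbb E_x\Psi=\mathbb E_x[S\Psi]. \tag{3}$$
Taking $\Psi=1$ gives $\mathbb E_xS=0$. Differentiating this identity gives $\mathbb E_xS^2=c(x)\,\mathbb E_xT$.

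**Proof of Lemma 1.** We have $\int_0^\beta cH_\beta'=\epsilon\int_0^\beta H_\beta\le\epsilon\beta$, which gives the first claim.

The counts $T$ and $\tilde T$ differ only when $X=0$, and then $S\le0$ and $\tilde T\ge T$. By (3),
$$\mathbb E_x[\hat p-x]=\mathbb E_x[S/T]\le\mathbb E_x[S/\tilde T]=c(x)h'(x). \tag{4}$$
Integration by parts gives
$$-\int_0^\beta c\,h'H_\beta'=-\epsilon\int_0^\beta h'H_\beta=\epsilon\Big(\int_0^\beta hH_\beta'-h(\beta)\Big).$$
Now average over $\beta\sim q_b$. ∎

**Proof of Lemma 2.** Let $G(x)=\mathbb E_x[(\hat p-x)/\tilde T]$. By (3) and $T\le\tilde T$, we have on $[b,2b]$
$$G'=\frac1c\,\mathbb E_x\Big[\frac T{\tilde T}(\hat p-x)^2\Big]-h\le\frac V{c(b)}-h .$$
Integrating against $q_b$ gives $\bar h\le V/c(b)+\int|G|\,|q_b'|$. By Cauchy–Schwarz,
$$\int\sqrt h\,|q_b'|\le\frac{2\pi}{\iota b}\sqrt{\bar h}.$$
We also use the fact that $z\le d+e\sqrt z$ implies $\sqrt z\le\sqrt d+e$ for nonnegative $z,d,e$.

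If $T\ge t_0$, then $|G|\le\sqrt{Vh/t_0}$, and the second claim follows.

In general, consider the event $1/\tilde T>4b$. On it $X\ge1$, so $\hat p\ge1/\tilde T>2x$, and hence $1/\tilde T\le2(\hat p-x)$. Splitting $G$ according to this event gives $|G|\le2V+\sqrt{4bVh}$. For $\iota=1$, using $c(b)\ge3b/4$, we obtain
$$\bar h\le\frac{10V}b+4\pi\sqrt{\frac Vb}\,\sqrt{\bar h}.$$
The first claim follows because $(\sqrt{10}+4\pi)^2<250$. ∎

**Proof of Lemma 3.** Let $\psi=q_bc/V$. The derivative of $\psi(x)\,\mathbb E_x[\hat p-x]$ integrates to zero. By (3), this says that
$$\int\psi=\int q_b\,\mathbb E_x\left[\frac{\sqrt c\,(\hat p-x)}{V}\cdot\frac{S+c\psi'/\psi}{\sqrt c}\right].$$
The integrated second moment of the first factor is at most $\int\psi$. Cauchy–Schwarz and the two moments of $S$ therefore give
$$\int\psi\le\int q_b\,\mathbb E_xT+\int q_b\,c\,(\psi'/\psi)^2 .$$
We have $|\psi'/\psi|\le|q_b'/q_b|+1/c$ and $3b/4\le c\le2b$. Hence the last integral is at most $(16\pi^2+8/3)/b<161/b$. ∎

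## Appendix B. Proof of Lemma 4

Let $Z=112000$, and let $\lambda_0\in(0,1)$ be a small universal constant, fixed in Step 3. It suffices to treat $\lambda\le\lambda_0$ and $\lambda\ge1$. For $\lambda_0<\lambda<1$, the result for $\lambda=1$ applies after reducing $a$ by the factor $\lambda_0$. Put $\nu=\min\{\lambda,1\}$ and $C_0=K\gamma$.

**The prior.** If $\lambda\le\lambda_0$, call the $\lfloor K/2\rfloor$ arms of smallest weight *common*, and give each the density $q_{4\gamma}$. Their total variance $C_{\rm com}$ then lies in $[C_0,4C_0]$. If $\lambda\ge1$, there are no common arms.

Call the remaining arms *rare*. Give rare arm $k$ the prior $\Pi_{b_k,\epsilon}$, where
$$b_k=Z\lambda C_0\Big(s_k+\frac1K\Big),\qquad \epsilon=\frac{\nu}{4Z\lambda}.$$
For $a\le1/(8Z)$, the hypothesis gives $b_k\le\min\{C_0,1\}/4$. By Lemma 1, the total variance of the rare arms satisfies $\mathbb EC_{\rm rare}\le2\epsilon\sum b_k\le\nu C_0$. Hence $\mathbb EC\le5C_0$ and $\mathbb E\varphi_\gamma\le6C_0/N=6\gamma/n$.

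**Step 1: the rare arms receive few samples.** We claim that $\sum_{\rm rare}\mathbb ET_k\le3\nu N$. This is immediate for $\lambda\ge1$.

For $\lambda\le\lambda_0$, we have $C\ge C_0$ on the support of the prior, so $\mathcal L_k\le(1+\lambda)C/N$ there. Apply Lemma 3 to each common arm, conditionally on the other means. This gives
$$\sum_{\rm com}\mathbb ET_k\ge\frac N{1+\lambda}\,\mathbb E\Big[1-\frac{C_{\rm rare}}C\Big]-\frac{21N}M\ge N(1-\lambda)^2-\frac{21N}M .$$
For $M\ge441$ we have $21/M\le M^{-1/2}\le\lambda$, which proves the claim.

Next, $\sum_{\rm rare}1/b_k\le N/(Z\lambda M)\le\nu N$, so $\sum_{\rm rare}\mathbb E\tilde T_k\le4\nu N$. The rare arms carry at least half of $\sum_k\sqrt{w_k}$. By Jensen's inequality and Cauchy–Schwarz,
$$\sum_{\rm rare}w_k\,\mathbb E\frac1{\tilde T_k}\ge\frac{(\sum_{\rm rare}\sqrt{w_k})^2}{\sum_{\rm rare}\mathbb E\tilde T_k}\ge\frac W{16\nu N}.$$

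**Step 2: the rare arms are underestimated.** Fix a rare arm $k$ and the other means. For $p_k\in[b_k,2b_k]$,
$$\mathcal L_k\le\frac{1+\lambda}N\Big(C_0+2b_k+\sum_{j\ne k}c_j\Big).$$
The prior mean of the right side is at most $7(1+\lambda)C_0/N\le14\lambda C_0/(\nu N)$. Lemma 2 then gives $\mathbb E\bar h_k\le3500/(Z\nu Ns_k)$, and so
$$\sum_{\rm rare}w_k\,\mathbb E\bar h_k\le\frac{W}{32\nu N}.$$
By Lemma 1 and Step 1,
$$\sum_{\rm rare}w_k\,\mathbb E[p_k-\hat p_k]\ge\frac{\epsilon W}{32\nu N}=\frac W{128Z\lambda N}.$$
This completes the proof for $\lambda\ge1$.

**Step 3: the common arms cannot compensate.** Fix a common arm and the other means. Write $h_b$ for the function $h$ defined with parameter $b$, and note that $h_b$ is nondecreasing in $b$. By (4), integration by parts, and $c'\ge0$ on $[4\gamma,8\gamma]$,
$$\int q_{4\gamma}\,\mathbb E_x[\hat p-x]\le-\int(c\,q_{4\gamma})'\,h_{3\gamma}\le\int c\,|q_{4\gamma}'|\,h_{3\gamma}.$$
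The intervals $(3\gamma,6\gamma)$ and $(5\gamma,10\gamma)$ cover $[4\gamma,8\gamma]$. By scaling, $c|q_{4\gamma}'|\le A(q_{3\gamma}+q_{5\gamma})$. The last integral is therefore at most
$$A\int q_{3\gamma}h_{3\gamma}+A\int q_{5\gamma}h_{5\gamma}.$$
For $p_k\le10\gamma$, we have $\mathcal L_k\le2(C_0+10\gamma+\sum_{j\ne k}c_j)/N$. This bound has prior mean at most $A\gamma/n$. Lemma 2 now gives $\mathbb E[\hat p_k-p_k]\le A/n$.

Every common arm has $s_k\le2/K$, so the common arms have total weight at most $2W/K$. They contribute at most $AW/N$ to $\mathbb E[\hat r-r]$. For $\lambda_0$ small enough, this is at most half the bound in Step 2. ∎

## Appendix C. Proof of Lemma 5

Fix $p$, and write $\mathbb E$ for $\mathbb E_p$. In this appendix, $S_k=Y_k-mp_k$ and $F_k=1/t_k$.

**The profile.** The function $f$ is nonincreasing and $1/4$-Lipschitz, $yf(y)$ is nondecreasing, and
$$\max\{1,y\}\le1/f(y)\le1+y .$$
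Hence $T_k\ge m$ and $\sum_kT_k\le K(\tau+1)+N_0+N_1=N$.

These properties also control how $F_k$ responds when $y_k$ changes from $y$ to $y'$. It changes by a factor of at most $\max\{y/y',y'/y\}$, and by an amount of at most
$$\frac{|y-y'|}{n_k}\min\Big\{\frac14,\frac1{\max\{y,y'\}}\Big\}.$$

**The pilot.** We have $\mathbb E[Y_k(m-Y_k)]=m(m-1)c_k$, so $\mathbb Eu_k\le c_k+1/m$. Moreover,
$$\mathbb E\frac{c_k}{u_k}=\sum_{y=0}^m\binom{m+2}{y+1}p_k^{y+1}(1-p_k)^{m-y+1}\le1 .$$
Using independence across arms, and the inequality $C^2\le U\sum_kc_k^2/u_k$, we obtain
$$\mathbb E\frac{c_kU}{u_k}\le C+\frac Km,\qquad \mathbb E\frac CU\le1. \tag{5}$$

Put
$$\omega_k=1+mc_k,\qquad \Delta_k=|S_k|+2,\qquad \rho_k=\max\Big\{\frac{mu_k}{\omega_k},\frac{\omega_k}{mu_k}\Big\}.$$
From the identity
$$mu_k=\frac m{m+2}+\frac{m^2}{(m+1)(m+2)}\,m\,c(Y_k/m)$$
we get $mu_k\ge1/3$ and $|mu_k-\omega_k|\le\Delta_k$. If $\Delta_k\le\omega_k/2$, then $\rho_k\le2$. Otherwise $\rho_k\le1+3\Delta_k\le1+6\Delta_k^2/\omega_k$. In both cases $\rho_k\le A(1+S_k^2/\omega_k)$.

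The binomial central moments satisfy $\mathbb ES_k^{2i}\le A\,mc_k\,\omega_k^{i-1}$ for $1\le i\le4$. Therefore
$$\mathbb E\rho_k^4\le A,\qquad \mathbb E[S_k^2\rho_k^2]\le Amc_k,\qquad \mathbb E\Delta_k^8\le A\omega_k^4. \tag{6}$$

**Group errors.** Let $F_k^{(j)}$ be the value of $F_k$ when $u_j$ is replaced by the constant $\omega_j/m$. Then $F_k^{(k)}$ is independent of $Y_k$, and $F_k/F_k^{(k)}\in[1/\rho_k,\rho_k]$. By (6) and Jensen's inequality,
$$\mathbb E[S_k^2F_k^2]\le\mathbb E[S_k^2\rho_k^2]\;\mathbb E[\rho_k^2]\;\mathbb E[F_k^2]\le A_1mc_k\,\mathbb EF_k^2 .$$
Here $A_1\ge1$ is universal and does not depend on $A_0$. We set $A_0=6A_1$. Then
$$\mathbb E[c_kF_k+6S_k^2F_k^2]\le c_k\,\mathbb E[F_k+\tau F_k^2]\le\mathbb E\frac{c_k}{t_k-\tau}\le v_k. \tag{7}$$
The last step uses $t_k-\tau\ge\max\{n_k,N_1u_k/U\}$ and (5).

Condition on the pilot and the rounding. Since $T_k\ge t_k/2$,
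$$\mathcal L_k=\mathbb E\frac{c_k(T_k-m)+S_k^2}{T_k^2}\le\mathbb E[c_kF_k+4S_k^2F_k^2]\le v_k. \tag{8}$$

**Bias.** Use superscripts $+$ and $-$ for the values obtained by setting the first pilot outcome of arm $k$ to $1$ and to $0$. By exchangeability,
$$\mathbb E[\hat p_k-p_k]=\mathbb E[S_kF_k]=mc_k\,\mathbb E[F_k^+-F_k^-].$$
We have $|u_k^+-u_k^-|\le1/m$, and the actual $u_k$ is one of these two values. Since $y_k$ is proportional to $u_k/U$,
$$\frac{|y_k^+-y_k^-|}{\max\{y_k^+,y_k^-\}}\le\frac1{mu_k},\qquad |y_k^+-y_k^-|\le\frac{N_1}{n_k\,mU}.$$
Consequently,
$$|\mathbb E[\hat p_k-p_k]|\le\min\Big\{\frac1{n_k},\ \frac{N_1}{4n_k^2}\,\mathbb E\frac{c_k}U\Big\}.$$
We have $\sum_kw_k/n_k=W/N_0$ and $w_k/n_k^2=W/N_0^2$. Summing over $k$ and using (5) gives $|\mathbb E\hat r-r|\le\bar B$.

**Overall error.** Let $Q=\sum_kw_kS_kF_k$, so that $|\mathbb EQ|\le\bar B$. Given the pilot, the errors of different arms are independent, with means $S_kF_k$. Hence
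$$\mathcal L_0\le\sum_kw_k^2\mathcal L_k+\bar B^2+\operatorname{Var}Q. \tag{9}$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}Q\le\sum_j\mathbb E(Q-Q_j)^2$ whenever each $Q_j$ is a function of $(Y_k)_{k\ne j}$. We take $Q_j=\sum_{k\ne j}w_kS_kF_k^{(j)}$.

For $k\ne j$, we have $|F_k-F_k^{(j)}|\le\Delta_j/(n_k\,mU)$. Also $\sum_kw_k^2/n_k^2=W/N_0^2$. Cauchy–Schwarz therefore gives
$$\operatorname{Var}Q\le2\sum_kw_k^2\,\mathbb E[S_k^2F_k^2]+\frac{2W}{N_0^2}\,\mathbb E\Big(\frac{\sum_j\Delta_j^2}{mU}\Big)^2 .$$

Let $\Omega=\sum_j\omega_j$. Since $mU\ge\sum_j\omega_j/\rho_j$, we have $\Omega/(mU)\le\sum_j\omega_j\rho_j/\Omega$. By (6) and Minkowski's inequality, both $\Omega/(mU)$ and $\sum_j\Delta_j^2/\Omega$ have $L^4$ norm at most $A$. The last expectation in the display is thus at most $A$. Substituting into (9), and using the first inequality of (8) together with (7), proves the bound on $\mathcal L_0$. ∎

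## Appendix D. Proofs of Theorems 1 and 2

Let $\nu=\min\{\lambda,1\}$, and suppose that $\nu\sqrt M$ exceeds a large universal constant. Since $K(\tau+1)\le4A_0N/\sqrt M$, we have
$$N_0\ge\frac{\lambda N}{2(1+\lambda)}\ge\frac{\nu N}4 .$$
Also $K/m\le K\gamma/\sqrt M$. The quantities in Lemma 5 therefore satisfy
$$v_k\le(1+\lambda)(1+M^{-1/2})\varphi_\gamma\le(1+3\lambda)\varphi_\gamma,\qquad \bar B\le\frac{3W}{\lambda N},\qquad \frac W{\theta N_0^2}\le\frac{16}{\nu^2M}\cdot\frac\gamma n. \tag{10}$$
The last bound uses $W\le K$ and $\theta\ge1/K$.

**Proof of Theorem 1.** The lower bound follows from Lemma 4. For the upper bound, run Algorithm 1 with parameter $\lambda/3$ and apply (10). ∎

**Proof of Theorem 2.** *Upper bound.* Taking $\lfloor n\rfloor$ samples of each arm gives $J\le1/(2n)$, and hence $\Lambda\le1/(2\gamma)$.

Alternatively, run Algorithm 1 with $\lambda=6\min\{\kappa^{1/2},\kappa^{1/3}\}$. Then $\nu^2M\ge\min\{\kappa M,M\}$ is large. Lemma 5, (1) and (10) give
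$$\frac{\mathcal L_0}{\theta\varphi_\gamma}\le\frac{1+3\lambda}2+\frac{9\kappa}{\lambda^2}+\frac{A}{\nu^2M}.$$
The middle term equals $\max\{1,\kappa^{1/3}\}/4$, which is at most $(1+3\lambda)/4$. The last term is at most $1/4$. Together with the group bound in (10), this gives $\Lambda\le1+3\lambda$. The better of the two strategies has $\Lambda\le1+18\mu$.

*Lower bound.* Take $\lambda=a\mu/4$, with $a$ from Lemma 4. Since $\theta\ge\max_kw_k^2=W^2s_*^4$,
$$(\mu s_*)^3\le\kappa s_*^3\le\frac1{s_*K^2M}\le1 .$$
Together with $\mu\gamma Ks_*\le1$, this gives $\lambda s_*\max\{1,K\gamma\}\le a$. Also $\lambda^2M\ge(a/4)^2\min\{\kappa M,M\}\ge1$. Thus Lemma 4 applies.

If some strategy had $\Lambda\le1+\lambda$, then under the prior of Lemma 4,
$$\Big(\frac{aW}{\lambda N}\Big)^2\le\mathbb E\mathcal L_0\le\frac{6\theta(1+\lambda)\gamma}n .$$
This says that $a^2\kappa\le6\lambda^2(1+\lambda)$. But $\mu^2\le\kappa$ and $\mu^3\le\kappa$, so the right side is at most $\tfrac34a^2\kappa$, a contradiction. ∎

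## Appendix E. Proof of Theorem 3

**Upper bound.** With $\lambda=(\kappa/16)^{1/3}$, we have $N_0=(1-o(1))N$. Hence $T_k\ge\alpha n$ eventually, and $\bar B=(1+o(1))/(4\lambda n)$.

By the first inequality in (10), $\Lambda_{\rm grp}\le(1+o(1))\lambda$. Since $v_k\le c_k/n_k$, we also have $\sum_kw_k^2v_k\le\theta\varphi_\gamma$ eventually. Lemma 5 and (10) give, uniformly in $p$,
$$\frac{\mathcal L_0}{\theta\varphi_\gamma}\le O(1)+(1+o(1))\frac{\kappa}{16\lambda^2}=(1+o(1))\lambda .$$

**Lower bound.** Suppose that along a subsequence there are strategies with $T_k\ge\alpha n$ and $\Lambda\le D=z\kappa^{1/3}$, for a fixed $z>0$. We show that $z^3\ge1/16$.

Fix $\iota\in(0,1]$. Give the arms independent priors $\Pi_{b,\epsilon}$, with
$$b=2D\gamma,\qquad \epsilon=\frac1{2(1+\iota)D}.$$
Then $b\to0$ and $nb=2DM\to\infty$, so $\tilde T_k=T_k$ eventually. Since $\kappa=1/(\theta M)\le K$, we also have $b/(K\gamma)=2D/K\to0$.

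By Lemma 1, $\mathbb EC\le K\gamma$. Since every $c_k\le2b$, we have $\operatorname{Var}C\le2bK\gamma$. It follows that
$$\mathbb E\max\{C,K\gamma\}\le K\gamma+\sqrt{2bK\gamma}=(1+o(1))K\gamma .$$
Moving $p_k$ anywhere in $[b,2b]$ adds at most $2b=o(K\gamma)$ to $C$. The second part of Lemma 2, with $t_0=\alpha n$, therefore gives
$$\mathbb E\bar h_k\le(1+o(1))\frac{D\gamma}{nb}=\frac{1+o(1)}{2n}.$$

The budget constraint implies $\frac1K\sum_k1/T_k\ge1/n$. By Lemma 1,
$$\mathbb E[r-\hat r]\ge\epsilon\Big(\frac1n-\frac{1+o(1)}{2n}\Big)=\frac{1-o(1)}{4(1+\iota)Dn}.$$
The square of the left side is at most $\mathbb E\mathcal L_0\le(1+o(1))\theta D\gamma/n$. Hence $z^3\ge1/(16(1+\iota)^2)$. Letting $\iota\to0$ completes the proof. ∎

## Appendix F. Proof of Proposition 1

Let $\ell=\ln(2/\delta_N)$, so that $1\le\ell\le A\ln(N/\eta)$. Put $b=Z\sqrt{\ell/n}$, where $Z\ge1$ is a universal constant chosen below. The hypothesis on $n$ ensures that $b\le1/4$.

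Give $\lceil K/2\rceil$ *common* arms the uniform prior on $[1/4,3/4]$, and give the other, *rare*, arms the prior $\Pi_{b,1}$. The latter has density at most $2/b$ everywhere, and at least $1/(4b)$ on $[0,b]$. The strategy is invariant under exchanging the two outcomes of an arm. Hence every common arm has $\mathbb E[\hat p_k-p_k]=0$.

**Coverage.** Let $\mathcal E$ be the event that every interval contains the true mean. If $p_k$ were uniform on $[0,1]$, with the other means fixed, its interval at time $i$ would miss with probability $\delta_i$. All our prior densities are at most $2/b$, so
$$\mathbb P(\mathcal E^c)\le\frac{2K}b\sum_{i\le N}\delta_i\le\frac1{nb}.$$
The same bound holds if one rare arm is given the density $q_b$ instead.

**Interval endpoints.** Let $[x_-,x_+]$ be the interval for counts $(X,T)$. By the relation between Beta and binomial tails, and Markov's inequality applied to $2^{\pm\mathrm{Bin}}$,
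$$e^{-\ell}\le\mathbb P\big(\mathrm{Bin}(T+1,x_-)\ge X+1\big)\le2^{-X}e^{(T+1)x_-},$$
$$e^{-\ell}\le\mathbb P\big(\mathrm{Bin}(T+1,x_+)\le X\big)\le2^{X}e^{-(T+1)x_+/2}.$$
Multiplying these inequalities gives $x_+\le2x_-+4\ell/(T+1)$.

**Sample counts.** Work on $\mathcal E$, where the variance bound of each arm $j$ lies in $[c_j,1/4]$. Fix a rare arm $k$.

Some arm ends with at least $n$ samples. At its last selection, the sampling rule gives $c_k/T_k\le1/(4(n-1))$. Hence $T_k\ge nb$ whenever $p_k\in[b,2b]$.

Some common arm ends with at most $2n$ samples, and its variance is at least $3/16$. At the last selection of arm $k$, the variance bound of arm $k$ is at most $x_+\le2p_k+4\ell/T_k$. The sampling rule then gives
$$T_k-1\le11n\,(2p_k+4\ell/T_k).$$
Since $1/b\le\sqrt{n\ell}=nb/Z$, it follows that $\tilde T_k\le A_2n(p_k+b/Z)$. Here $A_2\ge1$ does not depend on $Z$.

**Bias.** The count bounds and the coverage bound give $\mathbb E\bar h_k\le2/(nb)$ and
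$$\mathbb E\frac1{\tilde T_k}\ge\frac1{4b}\int_0^b\frac{dx}{A_2n(x+b/Z)}-\frac1{nb}=\frac1{nb}\Big(\frac{\ln(1+Z)}{4A_2}-1\Big).$$
Choose $Z$ so that $\ln(1+Z)\ge16A_2$. By Lemma 1, every rare arm has $\mathbb E[p_k-\hat p_k]\ge1/(nb)$. At least a third of the arms are rare, so
$$\mathbb E[r-\hat r]\ge\frac1{3Z\sqrt{n\ell}} .$$
This proves the bound on $B$. The bound on $\Lambda$ follows from $\mathbb E\mathcal L_0\ge(\mathbb E[r-\hat r])^2$ and $\varphi_\gamma\le1/(4n)$. ∎

## References

- A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411, 2010.
- A. Aznag, R. Cummings and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. arXiv:2505.14882, 2025.
- A. Aznag, R. Cummings and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.
- M. D. Bankier. Power allocations: determining sample sizes for subnational areas. *The American Statistician*, 42, 1988.
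- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Bowden and L. Trippa. Unbiased estimation for response adaptive clinical trials. *Statistical Methods in Medical Research*, 26, 2017.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.
- A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.
- A. Carpentier, R. Munos and A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *Journal of Machine Learning Research*, 16, 2015.
- D. S. Coad and M. B. Woodroofe. Approximate bias calculations for sequentially designed experiments. *Sequential Analysis*, 17, 1998.
- R. I. C. C. Francis. An adaptive strategy for stratified random trawl surveys. *New Zealand Journal of Marine and Freshwater Research*, 18, 1984.
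- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- D. Kartik, N. Sood, U. Mitra and T. Javidi. Adaptive sampling for estimating distributions: a Bayesian upper confidence bound approach. arXiv:2012.04137, 2020.
- X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.
- S. Shekhar, T. Javidi and M. Ghavamzadeh. Adaptive sampling for estimating probability distributions. *ICML*, 2020. arXiv:1910.12406.
- J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397, 2019.
- C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 1945.
- Variance reduction in LLM evaluation via unbiased adaptive allocation. arXiv:2612.43785.
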